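# The Cost of Ranking Resource Pools When Demand Varies

Claude

*Autonomous unpublished manuscript*

## Introduction

A planner must meet a known demand from several pools with arbitrary nonnegative extraction costs. Weitzman (1976) showed that, if demand and the interest rate are constant, the pools can be appraised separately. Each is given an implicit cost, and the lowest is worked first. He remarked that no comparable characterization seemed available when demand varies, beyond approximate validity near the constant case. How much does his rule then lose, and how much of the loss could a better method of appraising pools recover?

This paper answers both questions for deterministic rules. Suppose the ratio of demand to the interest rate ranges over a factor κ, and measure a rule by its worst cost relative to the optimum.

Weitzman's rule, applied to a constant forecast at the geometric middle of the range, loses at most a factor √κ. No appraisal that ignores the date has a better guarantee.

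Now let the appraisal depend on the date and the entire demand path, and let it commit the planner to a run of extraction. The best possible guarantee is then asymptotic to **√(ln κ)**, with leading constant one. Thus even perfect foresight cannot keep pool-by-pool appraisal within a constant factor of the optimum. Only contractions of demand cause this unbounded loss. For every nonincreasing demand path, an explicit formula gives the best guarantee up to an absolute constant.

It has long been known that exact index theorems require special forms of discounting (Rothkopf and Smith, 1984; Berry and Fristedt, 1985, Ch. 6). The closest quantitative results I know concern other objectives. Höhn and Jacobs (2015) find the worst case of Smith's scheduling rule under convex or concave delay costs. Ayalon and Cohen (2026) obtain a sharp square-root bound for that rule when processing times are misestimated. Goel, Khanna and Null (2009) give constant-factor indices for finite-horizon Bayesian reward problems. Moseley et al. (2025) show that Gittins scheduling can fail badly under small errors in job-size distributions. The last section below shows that, with nonnegative costs, the Gittins rule is stable under errors in the discount path.

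## The Model

There are finitely many pools, at least one of them inexhaustible. When $m$ units have been taken from pool $i$, the next unit, if there is one, costs $F_i(m)\in[0,\infty)$.

One unit is required in each period $t=0,1,\dots$. Changes in demand or interest are represented by giving each period its own discount factor:

$$w_0=1,\qquad w_{t+1}=\alpha_t w_t,\qquad 0<\alpha_t<1,\qquad w_t\to0 .$$

A policy that pays $f_t$ in period $t$ costs $\sum_t w_tf_t$. Let $V^*$ be the infimum over policies. We describe a *path* by its capitalized demand

$$d_t=1/(1-\alpha_t).$$

(With flow demand $D$ and interest rate $r$, we have $\alpha_t=e^{-r/D}$, so $d_t$ is about $D/r$ when units are small.)

For a constant discount factor $\alpha$, Weitzman's implicit cost is

$$\Phi_i(m)=\inf_{n\ge1}\ \frac{\sum_{j<n}\alpha^jF_i(m+j)}{\sum_{j<n}\alpha^j}. \tag{1}$$

*Weitzman's rule with forecast* $d>1$ sets $\alpha=1-1/d$ and always draws on a pool minimizing (1).

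More generally, an *index rule* works as follows. Whenever a decision is due, each unexhausted pool proposes a run of its next units and receives a score. Both are arbitrary deterministic functions of that pool's cost schedule, its cumulative extraction, the period $t$, and the whole path. A proposal with lowest score is carried out, and then the next decision is due. Ordinary priority indices are the case where every run has length one. The rule is *undated* if it does not use $t$.

The *ratio* of a rule on a path is the least $\lambda$ such that its cost is at most $\lambda V^*$ for every collection of pools and every resolution of ties.

For each path, take the infimum of the ratios of all index rules. Let $I(\kappa)$ be the supremum of this quantity over paths with $\sup d_t\le\kappa\inf d_t$. Define $U(\kappa)$ in the same way for undated rules. In both definitions the rule may be tailored to the path.

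## A Sudden End to Demand: A Special Case

Two kinds of pool suffice to show the difficulty. A *lot* at price $c$ is a single unit costing $c$. The *field* is inexhaustible; its first unit costs 1 and the rest are free.

For motivation, suppose there is no discounting and demand stops after $N$ units. With $R$ units outstanding, the break-even price of a lot against the field is $1/R$. Consider a rule that prefers lots up to the price $1/(\beta R)$.

If lots are plentiful just above this threshold, the rule opens the field and pays about $\beta$ times too much. Suppose instead that there is one lot just below each of the prices

$$\frac1{\beta N},\ \frac1{\beta(N-1)},\ \dots,\ \frac1\beta .$$

Then the rule buys them all. It spends about $(\ln N)/\beta$, although the field would have cost 1. An appraisal of one lot cannot reveal which situation prevails, and the two errors balance at $\beta=\sqrt{\ln N}$.

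(The harmonic price list is familiar from greedy covering; see Chvátal, 1979. Proving a bound against every priority function is in the spirit of Borodin, Nielsen and Rackoff, 2003, although their algorithms may also remember earlier choices.)

## Bounds for the General Case

The first result makes Weitzman's remark about approximate validity exact, uniformly over cost schedules.

**Theorem 1.** *If $d/\rho\le d_t\le\rho d$ for all $t$, Weitzman's rule with forecast $d$ has ratio at most $\rho$. Moreover, for every $\kappa\ge1$,*

$$U(\kappa)=\sqrt\kappa .$$

For the second result, write $W_t=\sum_{s\ge t}w_s/w_t$ for the discounted demand outstanding in period $t$, and put

$$S=\sup_{A\ge0}\ \sum_{t\ge A}\frac{w_t}{w_AW_t}. \tag{2}$$

On a constant path, $S=1$.

**Theorem 2.** *If $d_t$ is nonincreasing, every index rule has ratio at least $\sqrt S$. Some index rule has ratio at most $C\sqrt S$, where $C$ is an absolute constant.*

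The third result gives the sharp leading constant and allows demand to rise and fall in any pattern.

**Theorem 3.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If $d_s\le\kappa d_t$ whenever $s\le t$, some index rule has ratio at most*

$$(1+\varepsilon)\sqrt{\ln\kappa}+C_\varepsilon. \tag{3}$$

*Conversely, for every $\kappa\ge1$ and $0<p<1$,*

$$I(\kappa)^2\ \ge\ 1+p\Big(1-\frac1\kappa\Big)\ln\Big(\frac\kappa p-\kappa+1\Big). \tag{4}$$

*Consequently $I(\kappa)/\sqrt{\ln\kappa}\to1$ as $\kappa\to\infty$.*

The last assertion follows from (3) and (4) on taking $p=1-1/\ln\kappa$. The hypothesis of (3) places no limit on growth, so all nondecreasing paths admit one common constant guarantee.

Inequality (4) also applies to small disturbances. With $p=1/e$ it gives $I(\kappa)^2\ge1+(1-1/\kappa)/e$. Hence

$$1+\frac{\delta}{2e}-O(\delta^2)\ \le\ I(1+\delta)\ \le\ 1+\frac\delta2 .$$

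No correction to the implicit cost can make the worst-case error of second order.

The obvious correction is to use the true discount weights in (1). On a nonincreasing path that rule has ratio at least $S$, as shown below, while order $\sqrt S$ is attainable. The better rule deliberately favors projects that would see the planner through a contraction.

(The unbounded loss comes from appraising pools separately. The known doubling method, as in Epstein et al., 2012, has ratio at most 4 without knowing the path. For successive budgets $2^j$, it acquires the largest total quantity that the budget could buy from the original pools jointly. Its first $n$ units then cost at most four times the cheapest $n$ units, and discounted cost is a positive combination of these cumulative costs.)

The lower bounds do not cover randomized rules. The constants $C$ and $C_\varepsilon$ obtained below are large, and the exact value of $I(\kappa)$ at a given $\kappa>1$ is left open.

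## The Basic Amortization Property

Fix $\alpha=1-1/d$ and divide each pool into *blocks*. The first block has the least length attaining (1) at $m=0$, the next is defined in the same way from where the first ends, and so on. If no finite length attains the infimum, the infinite length does. Every unit in a block is assigned the value of (1) at the block's start as its *charge*. These are Weitzman's cost-minimizing horizons and the prevailing charges of Weber (1992).

A block with costs $f_0,f_1,\dots$ and charge $\gamma$ satisfies

$$\sum_{j<n}\alpha^j(f_j-\gamma)\ge0 \tag{5}$$

on every initial segment. Equality holds for the whole block, and strict inequality for its nonempty proper initial segments. Every proper terminal segment therefore has weighted average cost below $\gamma$. Charges are nondecreasing along a pool, since otherwise joining two consecutive blocks would improve on (1). The same facts hold for finite pools with $\alpha=1$.

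It follows that Weitzman's rule works through whole blocks in nondecreasing order of charge. Let $g_t$ be the charge of the unit it takes in period $t$, and let $V_d$ be its cost. The basic amortization property is that, on any path,

$$\sum_t w_tg_t\min\Big(1,\frac d{d_t}\Big)\ \le\ V^*\ \le\ V_d\ \le\ \sum_t w_tg_t\max\Big(1,\frac d{d_t}\Big). \tag{6}$$

Corresponding terms of the outer sums differ by the factor $\max(d/d_t,\,d_t/d)$. So (6) proves the first assertion of Theorem 1. Taking $d=\sqrt{\inf d_t\cdot\sup d_t}$ gives $U(\kappa)\le\sqrt\kappa$.

*The upper estimate.* Suppose the rule is working a block of charge $\gamma$ in period $t$. Define the unamortized balance

$$B_t=\sum_s\alpha^{s-t}(\gamma-f_s),$$

summed over the periods $s\ge t$ of that block. It vanishes at the block's start and after its end. By (5) and nonnegativity of costs, $0\le B_t\le\gamma d$. Also $f_t=\gamma-B_t+\alpha B_{t+1}$. Summing by parts over the block gives

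$$\sum w_tf_t=\sum w_t\Big[\gamma+\Big(\frac1{d_t}-\frac1d\Big)B_{t+1}\Big]\le\sum w_t\gamma\max\Big(1,\frac d{d_t}\Big).$$

(For an infinite block, the boundary term $w_tB_t$ tends to zero.) Adding over blocks proves the upper estimate.

*The lower estimate.* Take any policy, and let its unit in period $t$ have cost $f_t$ and charge $\gamma_t$. Fix $y\ge0$. We show that

$$\sum_{t:\ \gamma_t>y}w_t\frac{f_t}{\gamma_t}\ \ge\ \sum_{t:\ g_t>y}w_t\min\Big(1,\frac d{d_t}\Big). \tag{7}$$

Integrating (7) over $y$ then gives the lower estimate.

If the sum on the right is empty, there is nothing to prove. Otherwise let $q$ be the first period with $g_q>y$. Exactly $q$ units in all the pools have charge at most $y$. Hence the periods $s_0<s_1<\cdots$ in which the policy takes a unit of higher charge satisfy $s_j\le q+j$. Define

$$\omega_0=w_q,\qquad \omega_{j+1}=\min(\alpha,\alpha_{q+j})\,\omega_j .$$

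Then $\omega_j\le w_{q+j}\le w_{s_j}$.

Suppose the successive units of one block are taken in periods $s_{j_0},s_{j_1},\dots$. The numbers $\omega_{j_l}/\alpha^l$ are nonincreasing in $l$. Summation by parts in (5) therefore gives

$$\sum_l\omega_{j_l}\,\frac{f_{s_{j_l}}}{\gamma}\ \ge\ \sum_l\omega_{j_l}, \tag{8}$$

whether or not the block is completed. Adding over blocks shows that the left side of (7) is at least $\sum_j\omega_j$.

Finally,

$$\omega_j-\omega_{j+1}\le\frac{\omega_j}d+w_{q+j}\Big(\frac1{d_{q+j}}-\frac1d\Big)^+ .$$

The left sides add up to $w_q=\sum_{t\ge q}w_t/d_t$. Rearranging gives $\sum_j\omega_j\ge\sum_{t\ge q}w_t\min(1,d/d_t)$. This proves (7), and with it (6).

## Proof of the Lower Bounds

Fix a path and an index rule with finite ratio $\lambda$. In period $t$, let $\sigma_t$ be the score of the unopened field and $\sigma_t(c)$ the score of a lot at price $c$.

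First, a free lot must score strictly below the field and below every lot of positive price. Suppose this fails in period $t$, for the field or for a lot at price $c>0$. Offer the field, one lot at price $c$, and $N>t$ free lots. With suitable tie-breaking the rule pays at least $w_t\min(1,c)$. But $V^*\le w_N$, which tends to zero.

Second,

$$cW_t<1/\lambda\quad\text{implies}\quad\sigma_t(c)<\sigma_t . \tag{9}$$

To see this for $c>0$, offer the field, $t$ free lots, and $N$ lots at price $c$. The rule takes the free lots first. If $\sigma_t\le\sigma_t(c)$, it may then open the field, at cost $w_t$. But $V^*\le cw_tW_t+w_{t+N}$, which is less than $w_t/\lambda$ for large $N$.

*Nonincreasing paths.* Here $W_t=1+\alpha_t+\alpha_t\alpha_{t+1}+\cdots$ is finite and nonincreasing. Fix $\mu>\lambda$ and $A<N$. Offer the field, $A$ free lots, and one lot at each of the nondecreasing prices

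$$c_t=\frac1{\mu W_t},\qquad A\le t<N .$$

The free lots go first. In each period $t\in[A,N)$, at least one of the lots priced $c_A,\dots,c_t$ remains, and by (9) it beats the field. So the rule buys every lot before opening the field. Buying them in order of price is cheapest, so the rule pays at least $\sum_{t=A}^{N-1}w_tc_t$. Since $V^*\le w_A$,

$$\lambda\mu\ \ge\ \sum_{t=A}^{N-1}\frac{w_t}{w_AW_t}.$$

Let $N\to\infty$ and $\mu\downarrow\lambda$, and take the supremum over $A$. This gives $\lambda^2\ge S$.

(The rule that uses the true weights in (1) has $\sigma_t=1/W_t$ and $\sigma_t(c)=c$. It buys all these lots for every $\mu>1$, so its ratio is at least $S$.)

*A single fall in demand.* Let $a>1$ and $b=\kappa a$. Set $d_t=b$ for $t<N$ and $d_t=a$ thereafter. For $t<N$,

$$W_t=b-(b-a)\frac{w_N}{w_t},\qquad w_t=b(w_t-w_{t+1}),$$

while $W_t=a$ for $t\ge N$. Therefore

$$S\ \ge\ w_N+\sum_{t<N}\frac{w_t-w_{t+1}}{1-(1-1/\kappa)\,w_N/w_t}.$$

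Let $a$ and $N$ grow so that $w_N\to p$. The sum is a Riemann sum, and the right side tends to

$$p+\int_p^1\frac{v\,dv}{v-(1-1/\kappa)p}=1+p\Big(1-\frac1\kappa\Big)\ln\Big(\frac\kappa p-\kappa+1\Big).$$

This proves (4).

*Undated rules.* On the same path, (9) shows that a lot at price $1/(\mu a)$ beats the field in period $N$, for any $\mu>\lambda$. Under an undated rule it does so in every period. Offer the field and $N$ such lots. The rule pays at least $\kappa(1-w_N)/\mu$, whereas $V^*\le1$. Thus $\lambda^2\ge\kappa(1-w_N)$. Letting $N\to\infty$ with $a$ fixed gives $U(\kappa)\ge\sqrt\kappa$, which completes Theorem 1.

## Proof of the Upper Bounds

A rule can waste money by committing too readily to a large project, or by making a long series of stopgap purchases. We construct a rule in which, within each stage, only one of these errors contributes to the leading term.

*The rule.* Measure time by $\tau_t=-\ln w_t$, and let $Q(x)$ be the number of periods with $\tau_t<x$. Fix an integer $k\ge2$ and put $T=k^2+k+1$.

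Time is divided into cycles, the first starting at 0. A cycle starting at time $x$ has the *target* $Z=Q(x+T)$. Write $R_t=Z-t$. For an interval $J\subseteq[x,x+T-1)$, put

$$H(J)=\sum_{t:\ \tau_t\in J}\frac1{R_t}.$$

Suppose $\Lambda\ge k$ satisfies

$$H\big([x,x+T-1)\big)\le\Lambda\quad\text{for every starting time }x\ge0. \tag{10}$$

Suitable values of $\Lambda$ are found at the end of the proof.

Among the intervals $[x+jk,\,x+(j+1)k)$, $j=1,\dots,k$, choose one with $H\le\Lambda/k$. This is the cycle's *buffer stage*, in which we set $\beta=\sqrt{\Lambda/k}$. The preceding interval $[x,x+jk)$ is its *main stage*, in which $\beta=\sqrt\Lambda$. The next cycle starts when the buffer ends. Every stage has length at least $k$ and satisfies $\beta\ge1$ and $H\le\beta^2$.

Cut each stage into half-open *slices* of length $1/k$. For a period $t$, let $Y$ be the first period beyond its slice, so that $t<Y\le Z$. Call $t$ *steep* if

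$$Z-Y\le R_t/k. \tag{11}$$

In a steep period, nearly all the demand up to the target falls in the current slice.

In period $t$, runs of length $n\le R_t$ are admissible. A run's score is its undiscounted average cost, with one exception. If $t$ is steep and $n=R_t$, the run is *favored*, and its average cost is divided by $\beta$. All other runs are *ordinary*. Each pool proposes its lowest-scoring admissible run. Since cycles, stages and slices depend only on the path, this is an index rule.

*The cost of a stage.* Fix a comparison policy with costs $f_t^*$ and finite discounted cost $V$. Let $K(n)=\sum_{t<n}f^*_t$, and let $m_i^*(n)$ be the amount it takes from pool $i$ in its first $n$ periods. For a stage containing the periods $[A,A')$, put

$$M=\max_{A<n\le A'}w_{n-1}K(n).$$

Stages containing no periods are ignored. We claim that the runs begun in the stage have discounted cost at most

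$$\theta\beta M+c_ke^{-x}K(Z),\qquad \theta=\frac{e^{1/k}}{1-1/k},\quad c_k=1+kT(2+\ln k). \tag{12}$$

Two estimates are needed. Since $t$ and $Y-1$ lie in one slice,

$$w_tK(Y)\le e^{1/k}M. \tag{13}$$

Next, let $m_i$ be the rule's cumulative extraction from pool $i$ at the start of period $t$. For $t<n\le Z$ we have $\sum_i(m_i^*(n)-m_i)^+\ge n-t$. So there are admissible runs of total length $n-t$ and total cost at most $K(n)$. A score never exceeds the corresponding average cost, and hence

$$\text{winning score}\le\frac{K(n)}{n-t}. \tag{14}$$

Divide the ordinary runs begun in the stage into four classes. Costs in (a)–(c) are undiscounted.

(a) *The last ordinary run begun in each slice.* By (14) with $n=Z$, it costs at most $K(Z)$. Every remaining ordinary run lies wholly within its slice.

(b) *Remaining runs begun in a period that is not steep.* By (14), such a run costs at most $K(Z)\sum1/R_s$, summed over its periods $s$. These periods all satisfy $Z-Y<R_s<k(Z-Y)$. The total for a slice is at most $K(Z)\ln k$.

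(c) *Remaining runs begun in a steep period in which $m_i^*(Y)-m_i<R_t$ for all $i$.* Truncate each pool at $m_i^*(Y)$ and divide it into blocks with $\alpha=1$. List the charges of the $Y$ units as $\pi_0\le\dots\le\pi_{Y-1}$. They add up to $K(Y)$.

Only $t$ units have been extracted, so some unit with charge at most $\pi_t$ remains. The next unit of its pool also has charge at most $\pi_t$. The rest of that next unit's block is an admissible run with average cost at most $\pi_t$. The chosen run, of length $n$, therefore costs at most $n\pi_t\le\pi_t+\dots+\pi_{t+n-1}$. The total for a slice is at most $K(Y)\le K(Z)$.

(d) *Remaining runs begun in a steep period in which $m_i^*(Y)-m_i\ge R_t$ for some $i$.* Pool $i$ has a favored run costing at most $K(Y)$, so the winning score is at most $K(Y)/(\beta R_t)$. By (13), the discounted total for the whole stage is at most

$$e^{1/k}MH/\beta\le\theta\beta M .$$

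At most one favored run begins in the stage, since it carries the planner to $Z$. There are two cases.

Suppose a run of class (d) has preceded it. Then $m_i^*(Z)-m_i\ge R_t$ held for some $i$ at that earlier time. This inequality persists, because in each period its right side falls by one and its left side by at most one. So a favored run costing at most $K(Z)$ is available, and the chosen one costs no more.

Otherwise class (d) is empty for this stage. By (14) with $n=Y$, and then (11), the favored run costs at most

$$\beta R_t\,\frac{K(Y)}{Y-t}\le\frac{\beta K(Y)}{1-1/k}.$$

By (13), its discounted cost is at most $\theta\beta M$.

In either case the term $\theta\beta M$ is incurred only once. There are at most $kT$ slices, and $w_t\le e^{-x}$ throughout the cycle. This proves (12).

*Adding the stages.* Let $n_1<n_2<\cdots$ attain $M$ in successive main stages. The buffers keep the times $\tau_{n_j-1}$ at least $k$ apart. Hence

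$$\sum_{\text{main stages}}M=\sum_tf_t^*\sum_{j:\ n_j>t}w_{n_j-1}\le\frac V{1-e^{-k}} .$$

The same bound holds for the buffers, which are separated by main stages. Cycles start at distinct integer times, so

$$\sum_{\text{cycles}}e^{-x}K(Z)=\sum_tf_t^*\sum_{x>\tau_t-T}e^{-x}\le2e^TV .$$

The comparison policy was arbitrary. The rule's ratio is therefore at most

$$\frac{\theta\,(1+k^{-1/2})}{1-e^{-k}}\sqrt\Lambda+4c_ke^T. \tag{15}$$

The coefficient of $\sqrt\Lambda$ tends to one as $k\to\infty$.

*Choosing $\Lambda$.* Let $A$ and $u$ be the first and last periods with $\tau_t\in[x,x+T-1)$. (If there are none, (10) is trivial.) Note that $\tau_Z-\tau_u>1$.

Assume the hypothesis of Theorem 3, and let $\bar d=\max_{A\le t\le u}d_t$. The increment $\tau_{t+1}-\tau_t=-\ln(1-1/d_t)$ is at least $1/d_t$, and it is at most $2/d_t$ when $d_t\ge2$. The first fact gives $u-A\le T\bar d$.

For $t\ge u$ we have $d_t\ge\bar d/\kappa$. If $\bar d\ge2\kappa$, the second fact gives $R_u\ge\bar d/(2\kappa)$. If $\bar d<2\kappa$, the same inequality follows from $R_u\ge1$. Consequently

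$$\sum_{t=A}^u\frac1{R_t}\le1+\ln\frac{R_A}{R_u}\le1+\ln(1+2\kappa T).$$

We may take $\Lambda=k+\ln(1+2\kappa T)$. Fixing $k$ large enough in (15) proves (3) and completes Theorem 3.

Now assume instead that $d_t$ is nonincreasing, and take $k=2$. For $A\le t\le u$, the $R_t$ periods beginning at $t$ reduce the weight by a factor of at least $e$. So does every later stretch of $R_t$ periods. Thus $W_t\le2R_t$. Also $w_t/w_A\ge e^{-T}$, so

$$\sum_{t=A}^u\frac1{R_t}\le2e^T\sum_{t=A}^u\frac{w_t}{w_AW_t}\le2e^TS .$$

Since $W_t\le d_t$, we have $S\ge\sum_tw_t/d_t=1$. When $S$ is finite, taking $\Lambda=2e^TS$ in (15) gives a ratio of at most $C\sqrt S$. This completes Theorem 2.

## Uncertain Extraction Costs

The guarantee $\rho$ of Theorem 1 extends to stochastic pools. Let the pools be independent, observed, finite-state Markov chains, each moving only when worked, with a nonnegative cost in every state. Let $V^*$ be the least expected cost of a nonanticipating policy. Replace (1) by the Gittins index

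$$\Phi(z)=\min_{\nu\ge1}\frac{E_z\sum_{j<\nu}\alpha^jf_j}{E_z\sum_{j<\nu}\alpha^j},$$

where $\nu$ is a stopping time, possibly infinite. We use one standard fact: the minimum is attained by the first time $\nu\ge1$ at which the index is at least $\Phi(z)$ (Gittins, Glazebrook and Weber, 2011, Ch. 2).

**Theorem 4.** *For such pools, if $d/\rho\le d_t\le\rho d$ for all $t$, the Gittins rule with $\alpha=1-1/d$ has expected cost at most $\rho V^*$.*

To prove this, end the blocks at the stopping times just described. The rule again works through whole blocks in nondecreasing order of charge. It suffices to establish (6) with $Eg_t$ in place of $g_t$.

For the upper estimate, replace $B_t$ by its conditional expectation at the start of period $t$. This is zero at the start of a block and at most $\gamma d$. It is nonnegative, since otherwise stopping the block on that event would improve on the minimum defining $\Phi$. The summation by parts then holds in expectation.

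For the lower estimate, every step except (8) holds for each realization. Draw all the pools' trajectories in advance, and consider one block of charge $\gamma>y$. Condition on the other pools' trajectories, on any randomization by the policy, and on this pool's trajectory up to the block's starting state. This fixes $q$ and, when $q$ is finite, the sequence $\omega_j$.

Put $u_l=\omega_{j_l}/\alpha^l$ if the block has a unit numbered $l$ and the policy takes it, and put $u_l=0$ otherwise. The sequence $u_l$ is nonincreasing, and $u_l$ is determined by the chain's first $l$ transitions from the block's start. For each $v>0$, therefore, $\nu=\min\{l:u_l\le v\}$ is a stopping time. Writing $f_l$ for the block's costs, the definition of the index gives

$$E\sum_{l<\nu}\alpha^l(f_l-\gamma)\ge0 .$$

Integration over $v$ yields (8) in conditional expectation, which proves Theorem 4.
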